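# The Price of a Universal Histogram under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Private adaptive histograms refine a hierarchical domain where the data are dense, paying for each refinement by *discounting* a few records. The manuscript [1] proposes several rules for choosing these records, each favoring a different part of the data. We ask whether one rule, or any one private algorithm, can be best for every purpose at once.

We study binary strings of length $d$ under pure differential privacy, and consider algorithms that report each empty region with probability at most $1/10$. A competitor may be tailored to the purpose and to the data set, but is judged on a random relabeling of the hierarchy. The *price* of an algorithm is the factor by which its privacy parameter must exceed the competitor's for its loss to be within a constant factor on every data set.

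We show that the price of serving all purposes, meaning all nonnegative weightings of the unreported prefixes, is $\Theta(\log d)$. Proportional discounting attains it, and the lower bound holds already for recovering frequent strings. In contrast, two natural families of purposes have constant price. A new discount rule with a second pass is optimal in this sense at all depths simultaneously, and runs in polynomial expected time. Another algorithm, with running time exponential in $d$, is optimal for frequent prefixes at all frequency thresholds simultaneously, up to an additive term that decays almost exponentially in the threshold.

## 1. INTRODUCTION

Suppose that a search engine wishes to publish a synthetic version of its query log. Following [1], it first grows a tree of prefixes, extending a prefix when a noisy count says that enough queries begin with it. It then counts the queries in each cell of this tree and synthesizes that many. Any structure that the tree misses is lost.

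The tree is built once, but its users want different things. One cares about the first few characters of each query, another about popular prefixes of any length, and a third about popular complete queries. The publisher does not know their purposes in advance.

The improved adaptive histogram of [1] makes this tension concrete. Its privacy cost is independent of depth because every refinement sets aside some records, which are then unavailable further down. Any *stable* rule for choosing these records is private, and different rules give different trees. Appendix A of [1] offers several such rules, without a way to rank them.

We ask whether the publisher really has to choose. Is there a single histogram algorithm that is nearly as good, on every data set and for every purpose, as one designed for that data set and that purpose?

### 1.1 Related Work

Stable discount functions, proportional discounting, and the privacy argument for discounted counts come from [1], which proves no accuracy guarantee for them. PrivTree [13] obtains depth-independent privacy by subtracting a bias proportional to depth. It is therefore unlikely to report a prefix whose count is much smaller than its length divided by $\epsilon$. Cohen et al. [3] use, in a different setting, the fact that removing the first few records of neighboring data sets leaves them neighbors.

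The best worst-case result we know is due to Lebeda and Wu [9]. Given a threshold, they classify all prefixes as frequent or infrequent with additive error $O(d/\epsilon)$, which is optimal. Their guarantee is two-sided and holds for all nodes together, whereas we bound expected omissions and limit false reports node by node. However, an error of order $d/\epsilon$ promises nothing about rarer prefixes. Our results concern how many of these a given data set can reveal, and our algorithms are given no threshold. Ghazi et al. [7] prove worst-case bounds for estimating the counts on a tree.

Feldman et al. [6] give private density estimators that are instance-optimal in Wasserstein distance up to polylogarithmic factors. They fix the metric, and their competitor knows the density to within a factor of two, so their benchmark is incomparable with ours. Competing with an algorithm that knows the instance up to relabeling is an idea we take from distribution estimation [11, 12].

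### 1.2 Contributions

We first show that every private algorithm that rarely reports empty regions obeys the same budget as a discount rule. Within any subpopulation, it can reliably report only $O(\epsilon)$ prefixes per record (Theorem 2). We use this to determine the following prices, against the competitors defined in Section 2.3.

| Losses served simultaneously | Price | Attained by |
|---|---|---|
| Every nonnegative weighting of missed prefixes | $\Theta(\log d)$ | Proportional discounting (Theorems 3 and 9) |
| Missed frequent strings, at every threshold | $\Theta(\log d)$ | Proportional discounting (Theorems 3 and 9) |
| Unresolved records, at every depth | $O(1)$ | Deepest-first discounting and a second pass (Theorem 6) |
| Missed frequent prefixes, at every threshold | $O(1)$ | Doubling rounds and a second pass (Theorem 8) |

The last row has an additive error term, and its algorithm takes time exponential in $d$. The other algorithms take polynomial expected time. Our results are theoretical, and we have not optimized constants.

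### 1.3 Overview of Techniques

The budget is proved by a betting argument. An algorithm that reports a populated node and omits its nearly empty sibling has revealed one bit of the labeling, and privacy limits the number of such bits. This is a packing argument [8], related to the randomized decoder of [7]. Along a single path, the budget forces counts to grow linearly toward the root. Proportional discounting then loses only a harmonic sum, which is the source of the $\log d$.

To remove this factor at all depths, we discount from the bottom up. Each node takes the records that would otherwise be spent furthest down.

Frequent prefixes are harder. One would like to discount the smallest subpopulation first, but [1] notes that this is unstable. We instead try thresholds in increasing order, and arrange that a record incurs a substantial privacy cost in only one round.

### 1.4 Paper Outline

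Section 2 sets out discounting and the benchmark. Section 3 proves the budget and analyzes proportional discounting. Sections 4 and 5 treat the two families with constant price, Section 6 proves the logarithmic lower bound, and Section 7 concludes. Appendix A shows that the lookahead used in Section 4 is needed.

## 2. TECHNICAL PRELIMINARIES

A data set $A$ is a finite multiset of strings in $\{0,1\}^d$. A *node* is a binary string $v$ of length $|v|\le d$, and its *height* is $d-|v|$. We write $c_v$ for the number of records that begin with $v$, and $T_v$ for the set of nodes that begin with $v$, including $v$ itself. A node is *empty* if $c_v=0$. Below each node of length $d$ we attach one extra child, a *sink*, containing the same records. Sinks are not counted as nodes.

A *histogram* is a prefix-closed set $S$ of nodes, which we call *reported*. Its *cells* are the nodes and sinks outside $S$ whose parent is in $S$. The only cell of the empty histogram is the root. The cells partition the domain.

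### 2.1 Differential Privacy

**Definition 1** ([4], in the form used by [1]). *An algorithm $M$ is $\epsilon$-private if, for all data sets $A,B$ and events $E$,*
$$\Pr[M(A)\in E]\le e^{\epsilon|A\Delta B|}\Pr[M(B)\in E].$$

It suffices to check *neighbors*, which differ by adding one record. Privacy parameters add under adaptive composition. Running $\epsilon$-private algorithms on disjoint, publicly known parts of the domain is $\epsilon$-private. If a score $e_A(y)$ changes by at most one between neighbors, then choosing $y$ with probability proportional to $\exp(-\epsilon e_A(y)/2)$ is $\epsilon$-private [10].

### 2.2 Discounted Histograms

Throughout, $0<\epsilon\le1$. Unless stated otherwise, $t=\lceil12/\epsilon\rceil$, so that $12\le\epsilon t\le13$.

A *stable $t$-discount function* assigns to each data set nonnegative weights $z_v$ on the nodes and sinks. Let $c'_v$, the *discounted count*, be the total weight at or below $v$. We require:

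1. The total weight is $|A|$, and $c'_v\le c_v$ for all $v$.
2. If any weight lies strictly below $v$, then $z_v\ge t$.
3. Adding a record decreases no $z_v$.

By conditions 1 and 3, neighbors have weights at $\ell_1$ distance one. This is the fractional version of the stability required in [1].

```
Algorithm Refine(v)
If v is a node and c'(v) + Laplace(1/ε) ≥ ln(25)/ε then
    report v, and call Refine on each child of v.
```

Figure 1: The adaptive histogram of [1], started at the root.

**Lemma 1.** *For any $t\ge12/\epsilon$ and any stable $t$-discount function, `Refine` is $2\epsilon$-private. It reports each empty node with probability at most $1/50$, and misses each node $v$ with probability at most $13e^{-\epsilon c'_v}$.*

The privacy claim is essentially Theorem 3 of [1]. We include a proof that covers fractional weights.

*Proof.* Let $p(y)$ be the probability that the test passes at discounted count $y$. From the Laplace distribution, $p(0)=1/50$, $1-p(y)\le12.5e^{-\epsilon y}$, and $\ln(1-p)$ is $\epsilon$-Lipschitz. Moreover $\ln p$ is concave, with derivative $\phi(y)\le\epsilon\min(1,25e^{-\epsilon y})$.

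The claim about empty nodes follows from $p(0)=1/50$. The bound on missing $v$ is trivial if $c'_v=0$. Otherwise the ancestor $i$ levels above $v$ has discounted count at least $c'_v+it$, and a union bound over $i\ge0$ proves it.

For privacy, let $B$ be $A$ with one more record, and let $\delta_w=z_w(B)-z_w(A)$. These numbers are nonnegative and sum to one. The probability of output $S$ is
$$\prod_{v\in S}p(c'_v)\times\prod_{\text{non-sink cells }w}(1-p(c'_w)).$$
In passing from $A$ to $B$, the second product decreases by a factor between $1$ and $e^\epsilon$, since the cells are disjoint. The first product does not decrease, and by concavity its logarithm increases by at most
$$\sum_w\delta_w\sum_{v\text{ at or above }w}\phi(c'_v(A)).$$
If $\delta_w>0$, the ancestor $i\ge1$ levels above $w$ has discounted count at least $it$ in $B$, and so at least $it-1$ in $A$. The inner sum is therefore at most $\epsilon+25e\epsilon\sum_{i\ge1}e^{-12i}<2\epsilon$. □

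In *proportional discounting*, each node keeps $z_v=\min(t,c'_v)$ and divides the remainder among its children in proportion to their true counts. For $c_v>0$, induction gives
$$c'_v=c_v\Big(1-\sum_{u\text{ strictly above }v}t/c_u\Big)_+ .\tag{1}$$
This does not decrease when a record is added, so the rule is stable.

We will also use a second pass. Given a histogram $S$, `Finish` treats each non-sink cell as a new root and runs `Refine` with proportional discounting on all the original records of that cell. It adds the reported nodes to $S$. For fixed $S$ this is $2\epsilon$-private, and adds each empty node with probability at most $1/50$. If $v$ lies at most $i$ levels below a cell, then (1) and Lemma 1 give
$$\Pr[\text{Finish misses }v]\le13e^{-\epsilon(c_v-it)}.\tag{2}$$

### 2.3 Losses and the Benchmark

A *loss* has the form $L(S)=\sum_{v\notin S}\lambda_v$, with weights $\lambda_v\ge0$ that may depend on the data. We single out three families.

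- $L^{\rm dep}_\ell$ counts the records whose prefix of length $\ell$ is unreported.
- $L^{\rm pre}_\theta$ counts the unreported nodes with $c_v\ge\theta$.
- $L^{\rm str}_\theta$ counts the records whose complete string occurs at least $\theta$ times and is unreported. This is the histogram analogue of the recovery curve in Figure 9 of [1].

Two trivial competitors must be excluded. The first reports everything, so we call an algorithm *sound* if, on every input, it reports each empty node with probability at most $1/10$.

The second has the data set built in, so we hide the labels. A random *relabeling* $\sigma$ draws an independent fair bit $\beta_v$ for each node with $|v|<d$. It fixes the root and sets $\sigma(va)=\sigma(v)(a\oplus\beta_v)$ for $a\in\{0,1\}$. For an algorithm $M$ and data set $A$, let
$$q_v=\Pr_{\sigma,M}[\sigma(v)\notin M(\sigma A)].$$
The benchmark is
$$\mathrm{OPT}_\eta(L,A)=\inf_M\sum_v\lambda_vq_v,$$
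where $M$ ranges over all sound $\eta$-private histogram algorithms. The choice of $M$ may depend on $A$ and $L$, and its running time is unrestricted. Our own upper bounds hold for every labeling.

## 3. WHAT A DATA SET CAN AFFORD

A discount rule can place $t$ records on at most $c_u/t$ nodes of $T_u$. Every sound private algorithm faces a limit of the same form.

**Theorem 2.** *Let $M$ be sound and $\eta$-private, and fix $A$. Then $q_v\ge0.9e^{-\eta c_v}$ for every node $v$. Moreover, the* reliable set *$R=\{v:q_v\le1/2\}$ is a histogram, and*
$$|R\cap T_u|\le16\eta c_u\quad\text{for every node }u.\tag{3}$$

*Proof.* Deleting the records under $v$ makes it empty. Soundness and privacy therefore give $q_v\ge0.9e^{-\eta c_v}$ and $1-q_v\le0.1e^{\eta c_v}$. The set $R$ is prefix-closed because every output is.

Call $v$ *heavy* if $c_v\ge1/(2\eta)$, and *light* otherwise. A light node has $1-q_v<0.165$, so all nodes of $R$ are heavy. For (3) we may assume $u\in R$. Let $W$ be the set of $v\in R\cap T_u$, other than $u$, whose sibling $\bar v$ is light.

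For a histogram $S$, define
$$Y_v=\mathbf 1[\sigma(v)\in S]-\mathbf 1[\sigma(\bar v)\in S],\qquad Z=\prod_{v\in W}(1+Y_v/2).$$
Let $A'$ be $A$ without the records under $u$, and first take $S=M(\sigma A')$. Then $S$ is independent of the bits $\beta_w$ with $w\in T_u$. Distinct members of $W$ have distinct parents. Flipping the bit at the parent of a deepest $v\in W$ thus negates $Y_v$ and changes no other factor. Averaging over these bits one at a time gives $\mathbf EZ=1$.

Now take $S=M(\sigma A)$. Since $Z>0$, privacy gives $\mathbf EZ\le e^{\eta c_u}$, and Jensen's inequality gives $\mathbf E\ln Z\le\eta c_u$. Checking the four cases shows
$$\ln(1+Y_v/2)\ge\ln(3/2)\,\mathbf 1[\sigma(v)\in S]-\ln2\cdot\mathbf 1[\sigma(\bar v)\in S].$$
The right side has expectation at least $0.5\ln(3/2)-0.165\ln2>1/12$. Hence $|W|\le12\eta c_u$.

The heavy nodes of $T_u$ form a tree with at most $2\eta c_u$ leaves, so at most $2\eta c_u-1$ of them have two heavy children. Every member of $R\cap T_u$ is either $u$, a child of such a node, or a member of $W$. This proves (3). □

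We will repeatedly use a consequence of the first claim. If $\eta\le\epsilon/4$ and $c_v\ge t$, then $14e^{-\epsilon c_v/4}\le14e^{-3}<0.9$, and so
$$14e^{-\epsilon c_v/2}\le q_v.\tag{4}$$

### 3.1 Proportional Discounting

**Theorem 3.** *Let $H=\sum_{i=1}^{d+1}1/i$ and $\eta\le\epsilon/(416H)$. Let $S$ be the output of `Refine` with proportional discounting, which is sound and $2\epsilon$-private. For every data set $A$ and every loss $L$,*
$$\mathbf EL(S)\le2\,\mathrm{OPT}_\eta(L,A).$$

*Proof.* Fix a competitor with reliable set $R$. We show that $\Pr[v\notin S]\le2q_v$ for every node $v$. This is trivial for $v\notin R$.

If $v\in R$ and $u$ is $i$ levels above $v$, then (3) gives $c_u\ge(i+1)/(16\eta)\ge2tH(i+1)$. In particular $c_v\ge t$, and (1) gives $c'_v\ge c_v/2$. Lemma 1 and (4) now give $\Pr[v\notin S]\le q_v$. □

## 4. DEEPEST-FIRST DISCOUNTING

Proportional discounting charges subpopulations whether or not they have records to spare. We now describe rules that find out first.

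Fix a total order on the nodes and sinks in which every parent precedes its children. Figure 2 gives the associated discount function. *Deepest-first* discounting orders by depth, breaking ties lexicographically.

```
Algorithm OrderedDiscount
Place every record at its sink.
For each node u, taking children before parents:
    Among the records now strictly below u, move to u the t whose
    positions come last in the order (all of them, if fewer than t).
Let z(v) be the number of records that end at v.
```

Figure 2: Ordered discounting.

**Lemma 4.** *For every such order and every positive integer $t$, Figure 2 defines a stable $t$-discount function.*

*Proof.* Records only move up, which gives condition 1.

After $u$ is processed, either it holds $t$ records or none lie below it. An ancestor later takes a record from $u$ only if it also takes all records below $u$, since these come later in the order. This gives condition 2.

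For condition 3, suppose that two multisets of positions differ by one added element before $u$ is processed. We check that the same is true afterward. This is clear unless the added element lies strictly below $u$. If the smaller multiset has fewer than $t$ elements there, the larger one ends with one more element at $u$. Otherwise both move $t$ elements to $u$, and deleting the last $t$ elements of each leaves multisets that differ by one added element. □

The next lemma says that a part of the data that can pay for itself is not harmed by the rest.

**Lemma 5.** *Let $I$ be a set of nodes forming an initial segment of the order, and let $Q\subseteq I$ be a histogram. Call a record* free *if its cell in $Q$ lies outside $I$. Suppose that each $u\in Q$ contains $f_u\ge t|Q\cap T_u|$ free records. Then $z_u=t$ for every $u\in Q$.*

*Proof.* We prove the following by induction. Just after $u\in Q$ is processed, every node of $Q\cap T_u$ holds $t$ records, and at least $f_u-t|Q\cap T_u|$ records below $u$ have positions outside $I$.

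Consider a child $w\notin Q$ of $u$. If $w\in I$, it contains no free records. If $w\notin I$, all its records have positions outside $I$. Combining this with the hypothesis for the children in $Q$, at least $f_u-t(|Q\cap T_u|-1)\ge t$ records below $u$ have positions outside $I$ before $u$ is processed. These positions come last in the order, so $u$ takes $t$ such records and disturbs no node of $I$. □

**Theorem 6.** *Run `Refine` with deepest-first discounting, followed by `Finish`. This algorithm is sound and $4\epsilon$-private. For $\eta\le\epsilon/624$, every data set $A$ and every depth $\ell$, its output $S$ satisfies*
$$\mathbf EL^{\rm dep}_\ell(S)\le3\,\mathrm{OPT}_\eta(L^{\rm dep}_\ell,A).$$

*Proof.* Privacy and soundness follow from Lemmas 1 and 4.

Fix a competitor, and let $R$ be its reliable set restricted to depths at most $\ell$. By (3), $t|R\cap T_u|\le c_u/3$ for all $u$. For a set $X$ of nodes, let $\mu(X)$ be the number of records whose prefix of length $\ell$ lies in $X$. Choose a histogram $Q\subseteq R$ maximizing $\mu(Q)-t|Q|$, as in cost-complexity pruning [2].

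*Nodes outside $Q$.* Let $w$ be a cell of $Q$ of depth at most $\ell$. Adding $R\cap T_w$ to $Q$ does not improve the objective, so $\mu(R\cap T_w)\le t|R\cap T_w|\le c_w/3$. Thus $R$ leaves at least two thirds of the records of $w$ unresolved. Summing over these cells,
$$\sum_{|v|=\ell,\ v\notin Q}c_v\ \le\ \frac32\sum_{|v|=\ell,\ v\notin R}c_v\ \le\ 3\sum_{|v|=\ell,\ v\notin R}c_vq_v.\tag{5}$$

*Nodes inside $Q$.* Removing $Q\cap T_u$ does not improve the objective either, so $\mu(Q\cap T_u)\ge t|Q\cap T_u|$ for all $u\in Q$. Lemma 5, with $I$ the nodes of depth at most $\ell$, shows that every node of $Q$ holds $t$ records.

Fix $v\in Q$ of depth $\ell$, so that $c_v\ge t$, and let $i=\lfloor c_v/(2t)\rfloor$. The ancestor $i+1$ levels above $v$, if there is one, has discounted count at least $(i+2)t\ge c_v/2+t$. The first pass misses it with probability at most $13e^{-12}e^{-\epsilon c_v/2}$. Outside this event, $v$ is reported or lies at most $i$ levels below a cell. By (2),
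$$\Pr[v\notin S]\le14e^{-\epsilon c_v/2}.\tag{6}$$
By (4), these nodes contribute at most $\sum_{|v|=\ell,\,v\in Q}c_vq_v$ to the expected loss. Since $Q\subseteq R$, adding (5) proves the theorem. □

**Remark:** The discount need only be computed at nonempty nodes. An empty node passes its test with probability $1/50$, so exploration of an empty region has constant expected size. The expected running time is therefore polynomial in $|A|$ and $d$.

**Remark:** Suppose that cells of depth $k$ have diameter $D_k$, where $D_0\ge\dots\ge D_{d+1}=0$. The sum over records of the diameter of their cell is $\sum_\ell(D_\ell-D_{\ell+1})L^{\rm dep}_\ell(S)$. Theorem 6 therefore applies to this measure of resolution for all such diameter sequences at once.

## 5. FREQUENT PREFIXES

Ordering the nodes by frequency would make the order depend on the data, and Lemma 4 would no longer apply. We use a different approach.

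For a single threshold $\theta$, one can reward a histogram with $\min(c_w,\theta)$ for each cell $w$ and charge it $t$ per node. This reward is closely related to the boundary loss of [9]. We optimize a noisy version of it for thresholds $\theta_j=2^{j-1}t$, $j=1,2,\dots$, each round extending the previous histogram.

Summable privacy costs over geometric thresholds appear in [7]. The difficulty here is that a round may reveal long paths, so it cannot simply be run with a small privacy parameter. We use two scales of noise instead. Each node and sink receives one exponential variable $\xi_v$ of mean $1/\epsilon$, shared by all rounds. In round $j$, each node also receives a fresh exponential variable $\zeta_v$ of mean $r_j=j^2/\epsilon$. All these variables are independent.

The *roots* of a round are the non-sink cells of the current histogram. Let $\hat c_v$ count the records under $v$ that have not been discarded. At and below the roots, define
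$$\begin{aligned}
\mathrm{split}(v)&=\sum_{w\text{ child of }v}V(w)-t-(\zeta_v-\theta_j)_+,\\
\mathrm{keep}(v)&=\begin{cases}\min(\theta_j+\zeta_v,\,2\theta_j)&\text{if }v\text{ is a root,}\\ \min(\hat c_v,\,\theta_j+\zeta_v,\,2\theta_j)+\xi_v&\text{otherwise.}\end{cases}
\end{aligned}$$
Here $V(v)=\max(\mathrm{split}(v),\mathrm{keep}(v))$ for a node, and $V(v)=\hat c_v+\xi_v$ for a sink.

```
Algorithm Rounds
Start with the empty histogram. For j = 1, 2, ...:
    Compute split and keep from the bottom up.
    Descend from each root. If split(v) > keep(v), report v and
        continue to its children. Otherwise stop at v.
    In each non-sink cell, discard the first 2θ(j) remaining records
        in lexicographic order (all of them, if there are fewer).
    In each sink cell, discard all records.
```

Figure 3: Doubling rounds.

Let $S_j$ be the histogram after round $j$. Once all records are gone and $\theta_j>\sum_v\xi_v$, no root is split again. The output is the final histogram. As written, each round may examine the whole hierarchy.

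**Lemma 7.** *`Rounds` is $7\epsilon$-private, and reports each empty node with probability at most $9e^{-6}<1/40$.*

*Proof.* We translate the noise, as in the analysis of report-noisy-max [5]. Let $A$ and $B$ be neighbors, in either order, and fix a sequence $S_1,S_2,\dots$ of histograms. This sequence determines the discards.

After each discard, the remaining data sets are either equal or still neighbors. In the latter case their difference stays within the same cell. Let $w_j$ be the cell of $S_j$ containing the record by which they differ during round $j$. Let $k$ be the first round in which $w_k$ is a sink, or holds at most $2\theta_k$ records in both data sets. After round $k$ the remaining data sets are equal. For $j<k$, the cell $w_j$ holds at least $2\theta_j$ records in both, and $w_k$ lies at or below it.

Change the noise as follows.

- For each $j<k$, add 3 to $\zeta_{w_j}$ in round $j$.
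- If $w_k$ is a root of round $k$, add 3 to $\zeta_{w_k}$ in that round. Otherwise add 2 to $\xi_{w_k}$.

When $\xi_{w_k}$ is changed, $w_k$ lies strictly below every earlier $w_j$. We claim that if $A$ produces the given sequence under the original noise, then $B$ produces it under the changed noise. In round $j\le k$, only the decisions at $w_j$ and its ancestors need checking.

*Rounds $j<k$.* The sum of the values of the children of $w_j$ rises by at most 3: one for the record and two for $\xi_{w_k}$. Since
$$\min(\theta_j+\zeta,2\theta_j)+(\zeta-\theta_j)_+=\theta_j+\zeta,$$
adding 3 to $\zeta_{w_j}$ ensures that $w_j$ is still not split. Its value does not decrease. Its ancestors hold at least $2\theta_j$ records in both data sets, so their keep values are unchanged. By induction upward, their split values do not decrease, and they are still split.

*Round $k$.* If $w_k$ is a root, the same identity shows that it is still not split. Otherwise its keep value, or its value as a sink, rises by at least one. Its split value, if it has one, rises by at most one. So it is still not split, and $V(w_k)$ rises by at least one. At each ancestor the split value then rises by at least one and the keep value by at most one, so the ancestor is still split.

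*Later rounds.* The remaining data agree. The variable $\xi_{w_k}$ is never used again, because $w_k$ never again lies strictly below a root.

This proves the claim. The translation depends only on $A$, $B$ and the given sequence. It multiplies the noise density by at least $\exp(-2\epsilon-3\epsilon\sum_jj^{-2})\ge e^{-7\epsilon}$. Summing over the countably many possible sequences proves privacy.

For empty nodes, define $g(v)=\xi_v$ at sinks and $g(v)=\max(\xi_v,\sum_wg(w)-t)$ at nodes, where $w$ ranges over the children of $v$. Since $\mathbf Ee^{\epsilon\xi_v/2}=2$, induction gives $\mathbf Ee^{\epsilon g(v)/2}\le2+9e^{-6}\le3$. Strictly below an empty node, $V\le g$ in every round until that node is reported. An empty node $v$ can therefore be reported only if $\sum_wg(w)>t$. This event does not depend on the round, and by Markov's inequality it has probability at most $9e^{-6}$. □

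**Theorem 8.** *`Rounds` followed by `Finish` is sound and $9\epsilon$-private. Let $\eta\le\epsilon/27000$. For every data set $A$ and every $\theta\ge1$, with $N=\{v:c_v\ge\theta\}$, its output $S$ satisfies*
$$\mathbf EL^{\rm pre}_\theta(S)\le4\,\mathrm{OPT}_\eta(L^{\rm pre}_\theta,A)+|N|\exp\!\Big(-\frac{\epsilon\theta}{\log_2^2(2+\epsilon\theta)}\Big).$$

*Proof.* Privacy and soundness follow from Lemma 7 and Section 2.2.

Fix a competitor with reliable set $R$. By (3), $|R\cap T_w|\le c_w/(128t)$ for all $w$. Let $j$ be the first round with $\theta_j\ge\theta$, so that $j\le\log_2(2+\epsilon\theta)$. Since $j^4/2^{j-1}\le40.5$ and $\epsilon t\ge12$,
$$r_j^2\le t\theta_j/2.\tag{7}$$
Call $w$ *cheap* if $|N\cap T_w|\le c_w/(64t)$. Every missed node of $N$ lies at or below a cell $w\in N$ of $S_j$. We consider three kinds of such cells.

*Cells that are not cheap.* At least half of $N\cap T_w$ lies outside $R$. Hence $|N\cap T_w|\le4\sum_{v\in N\cap T_w}q_v$.

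*Cheap cells with $c_w<16\theta_j$.* Since $w\in N$ is cheap, $c_w\ge64t$. So $\theta_j>4t$, and the choice of $j$ gives $\theta>\theta_j/2>2t$. It follows that $|N\cap T_w|<\theta/(2t)$. Each $v\in N\cap T_w$ is thus fewer than $\theta/(2t)$ levels below $w$, and later rounds only move cells down. Conditioned on any outcome of `Rounds`, inequalities (2) and (4) show that $v$ is missed with probability at most $13e^{-\epsilon c_v/2}\le q_v$.

Cells are disjoint, so these first two kinds contribute at most $4\sum_{v\in N}q_v$ to the expected loss.

*Cheap cells with $c_w\ge16\theta_j$.* We show that a fixed node of this kind is unlikely to be a cell of $S_j$. Let $P=\sum_{v\in N\cap T_w}(\zeta_v-\theta_j)_+$, using the noise of round $j$.

Suppose that $w$ is a cell of $S_j$. Earlier rounds discarded at most $\sum_{i<j}2\theta_i<2\theta_j$ of its records. Below $w$, every sink and every node outside $N$ has $V(v)\ge\hat c_v$. Splitting exactly the nodes of $N\cap T_w$ therefore shows
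$$\mathrm{split}(w)\ge c_w-2\theta_j-c_w/64-P.$$
But $\mathrm{split}(w)\le\mathrm{keep}(w)\le2\theta_j+\xi_w$, so $P+\xi_w\ge c_w/2$.

This last event involves a fixed set of noise variables, and we bound its unconditional probability. We have $\mathbf Ee^{(\zeta_v-\theta_j)_+/(2r_j)}=1+e^{-\theta_j/r_j}\le e^{r_j/\theta_j}$ and $\mathbf Ee^{\xi_w/(2r_j)}\le2$. Markov's inequality and (7) bound the probability by
$$2\exp\!\Big(\frac{c_wr_j}{64t\theta_j}-\frac{c_w}{4r_j}\Big)\le2e^{-c_w/(8r_j)}.$$
The expected contribution of $w$ is thus at most $(c_w/32t)e^{-c_w/(8r_j)}$. As $r_j\le\theta_j$, this is decreasing for $c_w\ge16\theta_j$, and so is at most
$$\frac{\theta_j}{2t}e^{-2\theta_j/r_j}\le e^{-\theta_j/r_j}\le e^{-\epsilon\theta/j^2}.$$
The first inequality uses $e^{-y}\le2/y^2$ and (7). Summing over $w\in N$ completes the proof. □

**Remark:** If $|N\cap T_w|\le c_w/(64t)$ for all $w$, the first kind of cell never occurs. The expected fraction of $N$ that is missed then tends to zero as $\epsilon\theta$ grows, uniformly in $d$. The condition always holds when $\theta\ge64t(d+1)$, which is the worst-case scale. It can also hold with $\theta=O(1/\epsilon)$ for arbitrarily large $d$, as on the data sets of Appendix A.

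## 6. FREQUENT STRINGS

Depth and frequency each have constant price. We now show that combining them, by asking for frequent nodes at full depth, requires the logarithm of Theorem 3. We construct a data set on which each of many strings can be recovered individually, although no algorithm can recover them all.

**Theorem 9.** *Let $\epsilon,\eta\in(0,1]$ and $\alpha\ge1$, and let $d$ be sufficiently large. Suppose that a sound $\epsilon$-private algorithm $U$ satisfies*
$$\mathbf EL^{\rm str}_\theta(U(A))\le\alpha\,\mathrm{OPT}_\eta(L^{\rm str}_\theta,A)+L^{\rm str}_\theta(\emptyset)/10$$
*for all $A$ and $\theta$. Then $\epsilon/\eta=\Omega(\log d/\log(2\alpha))$.*

*Proof.* Let $s=\lceil30\ln(40\alpha)/\eta\rceil$. Let $F_0=1$, $F_1=2$ and $F_k=F_{k-1}+F_{k-2}$, and choose $m$ with $F_m\le d<F_{m+1}$. Thus $m=\Theta(\log d)$.

*The data set.* A *block* of type 0 is one string. A block of type 1 is a pair of strings whose longest common prefix has height 2. A block of type $k\ge2$ branches at a node of height $F_k$, with a block of type $k-1$ on one side and a block of type $k-2$ on the other. A block of type $k$ has $F_k$ strings.

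Let $A$ contain $3s$ copies of each string in a block of type $m$. The *targets* are the blocks of type 0 arising in this recursion, one in each block of type 2.

Let $u$ be a node of height $h$ on the path to a target. The strings under $u$ form a block of some type $k\ne1$, and $h<F_{k+2}\le3F_k$. Hence
$$c_u=3sF_k\ge s(h+1).\tag{8}$$
If $h\ge1$, the counts of the two children of $u$ differ by at least $c_u/5$. Indeed, either one child is empty, or $k\ge2$ and the difference is $3s(F_{k-1}-F_{k-2})\ge3sF_k/5$.

*A competitor for one target.* Fix a target $v$ and let $\epsilon_1=\eta/3$. Write $y_i$ for the prefix of length $i$ of a string $y$. On input $B$, the competitor first chooses $y\in\{0,1\}^d$ with probability proportional to $\exp(-\epsilon_1e_B(y)/2)$, where
$$e_B(y)=\max_i|c_{y_i}(B)-c_{v_i}(A)|.$$
It then runs `Refine` with parameter $\epsilon_1$ and ordered discounting. The discount is $s\ge12/\epsilon_1$, and the order lists the prefixes of $y$ first and everything else by depth. By Lemmas 1 and 4, this competitor is sound and $\eta$-private.

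On input $\sigma A$, the string $\sigma(v)$ has score zero. There are $2^{h-1}$ strings whose longest common prefix with $\sigma(v)$ has height $h$, and each has score at least $s(h+1)/5$. Put $\rho=e^{-\epsilon_1s/10}\le1/(40\alpha)$. Then
$$\Pr[y\ne\sigma(v)]\le\sum_{h\ge1}2^{h-1}\rho^{h+1}\le2\rho^2.$$
If $y=\sigma(v)$, apply Lemma 5 with both $I$ and $Q$ equal to the set of prefixes of $y$. Every record is free, and (8) is the required hypothesis. So $c'_y\ge s$, and `Refine` misses $y$ with probability at most $13\rho^{10}$. In total, $q_v\le\rho$.

*The consequence for $U$.* Let $A^v$ be $A$ with one more copy of $v$. At threshold $\theta=3s+1$, the only string that counts in $A^v$ is $v$. By privacy, the competitor misses $\sigma(v)$ on $\sigma A^v$ with probability at most $e\rho$.

The benchmark is invariant under relabeling. By hypothesis, $U$ therefore misses $\sigma(v)$ on each $\sigma A^v$ with probability at most $\alpha e\rho+1/10$. By privacy again, it misses $\sigma(v)$ on $\sigma A$ with probability at most $e^2/40+e/10<1/2$. This holds for every target. The reliable set $R$ of $U$ on $A$ thus contains all targets and their prefixes.

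Every block of type $k$ with $2\le k<m$ contains a target. At least $F_{k+1}-F_k\ge F_k/2$ nodes contain exactly the strings of that block, and all these nodes lie in $R$. Each string belongs to at least $\lfloor m/2\rfloor-1$ such blocks. Applying (3) to $U$ at the root,
$$\tfrac12F_m(\lfloor m/2\rfloor-1)\le|R|\le16\epsilon\cdot3sF_m.$$
Hence $\epsilon s=\Omega(\log d)$, and the definition of $s$ gives the theorem. □

## 7. CONCLUSIONS / FUTURE DIRECTIONS

Against sound competitors that do not know the labels, the best discount depends on how much is known about the purpose. If nothing is known, or the purpose is to recover frequent strings, proportional discounting has the best possible price up to a constant factor. If the purpose is resolution at an unknown depth, or frequent prefixes at an unknown threshold, the logarithmic price can be avoided.

We do not know whether Theorem 8 can be achieved by a stable discount function, in polynomial time, or without its additive term. Theorem 9 uses an exact frequency threshold, and the price may be smaller when strings near the threshold can be ignored. Finally, our losses measure which cells are found. The accuracy of the counts later assigned to those cells is a separate question.

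## 8. REFERENCES

[1] *Synthetic Data via Differential Privacy*. Manuscript.

[2] L. Breiman, J. Friedman, R. Olshen, and C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

[3] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer. Optimal differentially private learning of thresholds and quasi-concave optimization. In *STOC*, 2023.

[4] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[5] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4), 2014.

[6] V. Feldman, A. McMillan, S. Sivakumar, and K. Talwar. Instance-optimal private density estimation in the Wasserstein distance. arXiv:2406.19566.

[7] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, and K. Wu. On differentially private counting on trees. arXiv:2212.11967.

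[8] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[9] C. J. Lebeda and H. Wu. Hierarchies for free: Optimal pure-DP heavy hitters on trees. arXiv:2612.48697.

[10] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[11] A. Orlitsky and A. T. Suresh. Competitive distribution estimation: Why is Good-Turing good. In *NIPS*, 2015.

[12] G. Valiant and P. Valiant. Instance optimal learning of discrete distributions. In *STOC*, 2016.

[13] J. Zhang, X. Xiao, and X. Xie. PrivTree: A differentially private algorithm for hierarchical decompositions. In *SIGMOD*, 2016.

## APPENDIX

## A. DISCOUNTING WITHOUT LOOKAHEAD

Call a discount function *myopic* if $c'_v$ depends only on the true counts at depths at most $|v|$. Proportional discounting is myopic, by (1). With any such rule, `Refine` has price $\Omega(\log d)$ even for the single loss $L^{\rm dep}_d$.

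**Proposition 10.** *Let $0<\eta\le1$. There is an integer $j=O(1+\epsilon/\eta)$ with the following property. For $d=2^m$ with $m>j$, and any myopic stable $t$-discount function, there is a data set $A$ on which the output $S$ of `Refine` satisfies*
$$\mathbf EL^{\rm dep}_d(S)\ge\frac d{2^{j+1}}\,\mathrm{OPT}_\eta(L^{\rm dep}_d,A).$$

*Proof.* Let $a=4\lceil48/\eta\rceil$ and $j=\lceil2a/t\rceil$. We build a path through nodes $u_m,\dots,u_0$, starting at the root, where $u_k$ has height $2^k$ and contains $2^ka$ records.

For $k\ge1$, divide the records of $u_k$ evenly between its children. Since the rule is myopic, their discounted counts are now determined. In the child with the smaller discounted count, keep all records together down to height $2^{k-1}$, and call the node reached $u_{k-1}$. In the other child, make all records equal. Finally, make all records of $u_0$ equal.

For $k\ge2$, condition 2 gives $c'_{u_{k-1}}\le(c'_{u_k}/2-t(2^{k-1}-1))_+$. The ratio $c'_{u_k}/c_{u_k}$ thus falls by at least $t/(2a)$ at each such step until it reaches zero. Hence $c'_{u_{m-j}}=0$, and the expected loss is at least $0.98\cdot2^{m-j}a$.

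Let $Q$ be the set of nonempty nodes. Induction gives $|Q\cap T_{u_k}|\le3\cdot2^k$, and hence $|Q\cap T_u|\le4c_u/a$ for every $u$. Run the algorithm of Theorem 6 with parameter $\eta/4$. It is sound and $\eta$-private, and its discount is $a/4$. Lemma 5 applies to $Q$, so the derivation of (6) shows that each string $v$ of $A$ is missed with probability at most $14e^{-\eta c_v/8}$, under any labeling.

The strings have counts $a,a,2a,4a,\dots$, and $\eta a/8\ge24$. Summing gives $\mathrm{OPT}_\eta(L^{\rm dep}_d,A)\le a$. □
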